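# Algebraic Numbers and Indexed Grammars in the Parameter Space of a Dynamical Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tabor (2000) studied a dynamical automaton with two weights which recognizes the language $L_q=\{l^nr^{\lceil qn\rceil}:n\ge1\}$, and showed that this language is context free exactly when $q$ is rational. The current paper locates the next level of grammatical complexity in the same parameter space. The language $L_q$ is indexed exactly when $q$ is algebraic. In that case it is even an EDT0L language, and otherwise it has no infinite indexed subset. Known results on numeration systems cover the quadratic irrationals. Higher degrees are reached here by a grammar which guesses an arithmetical computation and is built so that every faulty computation still yields a grammatical string. One consequence is that the automaton, when its weights are algebraic, recognizes either a context free language or a language which is not indexed.

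## 1. Introduction

A dynamical automaton keeps its memory in real variables, so its grammar changes with its weights. Tabor (2000) examined this dependence for a parenthesis matcher whose push and pop moves need not cancel. There the boundary of the context free languages coincides with the boundary of the rational numbers. He asked whether standard language classes generally correspond to classes of parameters which have a motivation of their own. His later work showed that simple affine automata range all the way to non-computable behavior (Tabor, 2009).

The natural class to try next is that of the indexed languages (Aho, 1968), which Crutchfield and Young (1990) met at the onset of chaos. At which parameters does the parenthesis matcher have an indexed grammar?

The literature suggests the quadratic irrationals. For quadratic $q$, a finite automaton computes $\lfloor qn\rfloor$ in a suitable numeration system (Schaeffer, Shallit, and Zorcic, 2024). The corresponding statement fails for the Tribonacci constant, which is cubic (Shallit, 2025). Nevertheless, the answer is *all algebraic numbers*. Rational and algebraic thus stand to each other, in this family, as context free and indexed do.

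The exclusion of transcendental numbers follows quickly from a theorem of Smith (2014). The main contribution is the construction of grammars in degree three and higher, where I know of no earlier instance.

### 1.1. Overview

Section 2 reviews the closest earlier results. Section 3 states the theorem and assembles the tools. Section 4 builds the grammar. Section 5 draws the consequences for the parameter space. The longer proofs are in the Appendix.

## 2. Examples of Grammars for Discrete Lines

### 2.1. Example: Tabor (2000)

Fix weights $0<m_L<1<m_R$. The automaton $M(m_L,m_R)$ starts at $x=1$ and reads some $l$'s followed by some $r$'s. Each $l$ multiplies $x$ by $m_L$. Each $r$ multiplies $x$ by $m_R$ and is allowed only while $x<1$. The string is accepted if its last $r$ brings $x$ to $1$ or beyond. The language recognized is

$$L_q=\{l^nr^{\lceil qn\rceil}:n\ge1\},\qquad q=-\log m_L/\log m_R .$$

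Call $\Delta(n,m)=m-qn$ the *overshoot*. For irrational $q$ and $n\ge 1$, the string $l^nr^m$ is grammatical exactly when $0<\Delta(n,m)<1$. A grammar must therefore reach every such lattice point and never leave this strip.

### 2.2. Example: Schaeffer, Shallit, and Zorcic (2024)

Let $q$ be the golden ratio. If $n-1=\sum e_iF_i$ is the Zeckendorf expansion of $n-1$ in Fibonacci numbers, then $\lceil qn\rceil=2+\sum e_iF_{i+1}$. This identity gives a grammar. Start from $SS'$. For each digit $e$ of a binary word without two consecutive 1's, apply the substitution

$$S\to SX^e,\qquad X\to XY,\qquad Y\to X,$$

together with its primed copy. Finish with $S,X,Y\to l$, $\;S',X'\to rr$, and $Y'\to r$.

Schaeffer et al. show that for every quadratic $q$, a finite automaton recognizes the pairs $(n,\lfloor qn\rfloor)$ in a periodic Ostrowski numeration system. A grammar for $L_q$ can be read off in the same way, so the quadratic case should be credited to them.

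### 2.3. Example: Shallit (2025)

Let $q=1.839\ldots$ be the Tribonacci constant. Shifting Tribonacci expansions multiplies by $q$ up to a bounded error. However, the errors now come from a projection of a planar fractal (Rauzy, 1982), and they do not fit the strip. Shallit proves that no finite automaton recognizes the pairs $(n,\lfloor qn\rfloor)$ in this numeration system. The reason is that the conjugates of $q$ are complex, so the overshoot contributed by the $i$th digit changes sign aperiodically in $i$.

### 2.4. Example: Smith (2014)

Smith's Theorem 11 implies that every infinite indexed language has an infinite subset of the form $\{g(f^t(x)):t\ge0\}$, where $x$ is a word and $f,g$ are morphisms. The letter counts along such a subset satisfy integer linear recurrences. This is the source of the algebraicity condition.

## 3. The general case

**Def. 1.** A language is *EDT0L* if it consists of the terminal words obtained from a fixed word by applying sequences of morphisms, where the morphisms come from a finite set and the permitted sequences form a regular language.

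EDT0L languages are indexed, include the finite languages, and are closed under finite union (Asveld, 1977; Rozenberg and Salomaa, 1980).

**Theorem 1.** *For real $q>0$, the following are equivalent.*

1. *$q$ is algebraic.*
2. *$L_q$ is EDT0L.*
3. *$L_q$ is indexed.*
4. *$L_q$ has an infinite indexed subset.*

Proof: See Section 4 and the Appendix.

The idea behind (1) ⇒ (2) is as follows. The grammar guesses a succession of lattice points, with certificates that they lie in the strip. It cannot reject a false certificate, since its control is finite. It can, however, add the squared error of a certificate to its output. We arrange for the first error to push the output away from the edge of the strip by more than all later errors can push it back, and by too little to reach the opposite edge.

### 3.1. Rational series

**Def. 2.** A function $f$ from $\Sigma^*$ to a commutative semiring $S$ is *$S$-rational* if $f(a_1\cdots a_k)=\mathbf uM_{a_1}\cdots M_{a_k}\mathbf v$ for some vectors and matrices over $S$.

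These functions include the indicators of regular languages. They are closed under sums, pointwise products, composition with morphisms, and the Cauchy product $w\mapsto\sum_{w=xy}f(x)f'(y)$ (Berstel and Reutenauer, 2011). The empty word is written $\epsilon$.

**Lemma 1.** *If $n,m$ are $\mathbb N$-rational and $G$ is regular, then $\{l^{n(w)}r^{m(w)}:w\in G\}$ is EDT0L.*

Proof: For $n$, start from $\prod_i X_i^{\mathbf u_i}$, let the letter $a$ act by $X_i\to\prod_jX_j^{M_a(i,j)}$, and finish with $X_i\to l^{\mathbf v_i}$. Treat $m$ simultaneously on a disjoint alphabet, placing its start word on the right. ∎

The next lemma lets us use subtraction.

**Lemma 2.** *Let $f$ be $\mathbb Z$-rational and let $\Lambda:\Sigma^*\to(0,\infty)$ be multiplicative. Suppose that $\psi=f/\Lambda$ satisfies $\psi(wa)-\psi(w)=O(2^{-|w|})$ for $a\in\Sigma$, and that $\psi$ is bounded below by a positive constant on long words. Then $f$ agrees on long words with an $\mathbb N$-rational function.*

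Proof: See Appendix. The argument adapts the invariant cones of Lind (1984); compare Soittola (1976) for one-letter alphabets.

### 3.2. Certificates

**Def. 3.** A set $T\subseteq\mathbb Z^d$ is *checkable* if there are an integer polynomial $P(x,z)$ and a constant $E$ with two properties. Every integer solution of $P(x,z)=0$ has $x\in T$. Every $x\in T$ has an integer solution with $|z|\le(2+|x|)^E$. Here $|\cdot|$ is the maximum norm.

Bounded Diophantine definitions of this general kind go back to Adleman and Manders (1976). Checkable sets are closed under finite union, finite intersection, polynomial substitution, and polynomially bounded existential quantification. Integer polynomial inequalities are checkable, by the four-square theorem. By Tarski's quantifier elimination, so are the restrictions to integer points of semialgebraic conditions with real algebraic coefficients.

**Lemma 3.** *For each checkable $T$ there is an integer polynomial $g(X,x,y)\ge0$ of degree at most $4$ such that, for integer arguments:*

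*(a) if $g(X,x,y)=0$, then $x\in T$;*

*(b) if $x\in T$ and $X\ge\max(2,|x|)$, then $g(X,x,y)=0$ for some $y$ with $|y|<X$.*

Proof: See Appendix.

The essential point is that the degree does not depend on $T$. We can therefore fix the rate at which errors are damped before deciding what to check.

For a binary word $z=z_0\cdots z_{k-1}$, put $N(z)=\sum z_i2^i$, and let $|z|_1$ be its number of 1's. For $0<\rho<1$, the *mechanical word* of slope $\rho$ is the infinite word whose prefix of length $i$ has $\lfloor i\rho\rfloor$ 1's.

**Def. 4.** A binary word $z$ is *straight* if it is a prefix of a word $0y1$, of length at most $2|z|$, such that $1y0$ is a cyclic shift of $0y1$.

**Lemma 4.** *(a) If $z$ is straight, there is a $\rho'$ such that $\big||p|_1-\rho'|p|\big|<1$ for all prefixes $p$ of $z$.*

*(b) Every nonempty prefix of a mechanical word is straight.*

*(c) There is a checkable relation $\mathrm{Str}$ such that $\mathrm{Str}(N(z),2^{|z|})$ holds exactly when $z$ is straight.*

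Proof: See Appendix. The cyclic shift condition is Pirillo's (1999) characterization of Christoffel words.

### 3.3. Scales and phases

Let $q>0$ be an algebraic irrational, and let $\mathcal O$ be the ring of integers of $\mathbb Q(q)\subset\mathbb R$. Fix a $\mathbb Z$-basis of $\mathcal O$. The coordinates of an $\mathcal O$-rational function are then $\mathbb Z$-rational. Put

$$\|\xi\|=\max_{\sigma\ne\mathrm{id}}|\sigma\xi|,$$

where $\sigma$ runs over the embeddings of $\mathbb Q(q)$ in $\mathbb C$. Fix one embedding $\tau\ne\mathrm{id}$, and call $\operatorname{ph}\xi=\arg\tau\xi\in(-\pi,\pi]$ the *phase* of $\xi$.

By Dirichlet's unit theorem, the logarithmic vectors of units form a full lattice in their hyperplane, so they meet every nonempty open cone in it. Hence there is a unit $\theta>1$ with $|\tau\theta|<1$ and $|\sigma\theta|<|\tau\theta|$ for all $\sigma\notin\{\mathrm{id},\tau,\bar\tau\}$. Call the nonnegative powers of $\theta$ *scales*. Every scale satisfies

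$$\|s\|=|\tau s|=s^{-\kappa}$$

for a fixed $\kappa>0$. Since $\theta$ has norm $\pm1$, we have $\kappa\le1$.

The field is dense in its Minkowski space. So we can choose $\omega>0$ in it with $|\arg((\tau q-q)\tau\omega)|\le1/10$. After multiplying by a positive integer, we may assume $\omega,q\omega\in\mathcal O$. Each $\xi\in\mathcal O$ then gives a lattice point

$$\langle\xi\rangle=(\operatorname{Tr}\omega\xi,\ \operatorname{Tr}q\omega\xi)\in\mathbb Z^2,$$

and

$$\langle\xi\rangle=\omega\xi\,(1,q)+O(\|\xi\|),\qquad \Delta\langle\xi\rangle=\sum_{\sigma\ne\mathrm{id}}(\sigma q-q)\,\sigma(\omega\xi)=O(\|\xi\|).\tag{1}$$

**Lemma 5.** *There is a $\gamma>0$ such that $\Delta\langle s\eta\rangle\ge\gamma\|s\|$ for all sufficiently large scales $s$ with $|\operatorname{ph}s|\le1/10$, uniformly over all $\eta\in\mathcal O$ which satisfy $\|\eta-e\|\le e/4$ for some positive integer $e$.*

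Proof: See Appendix.

A correction thus pushes in a known direction when its scale has small phase. To keep the phase small, we steer with two multipliers. Fix an integer $A\ge15/\kappa$. Choose scales $\theta_0,\theta_1$ and numbers $0<\rho<1$ and $0\le\alpha\le1/(300A)$ such that

$$\theta_0\le\theta_1\le\theta_0^2,\qquad\|\theta_0\|\le\tfrac1{60},\qquad\operatorname{ph}\theta_0=-\alpha\rho,\qquad\operatorname{ph}\theta_1=\alpha(1-\rho).$$

If $\operatorname{ph}\theta$ is a rational multiple of $\pi$, take $\theta_0=\theta_1$ of phase zero, with $\alpha=0$ and $\rho=1/2$. Otherwise the choice is possible because an irrational rotation visits every arc with bounded gaps. In both cases $\cos\alpha$ is algebraic, since $\alpha=\operatorname{ph}(\theta_1/\theta_0)$.

Write $\beta=\theta_0$, so that $\beta\ge60$. For binary words define

$$\Theta(z)=\prod_i\theta_{z_i},\qquad\phi(z)=\alpha(|z|_1-\rho|z|),\qquad\chi(\epsilon)=0,\quad\chi(iz)=i+1+\theta_i\chi(z).$$

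Then $\phi(z)\equiv\operatorname{ph}\Theta(z)\pmod{2\pi}$ and $\chi(zz')=\chi(z)+\Theta(z)\chi(z')$. Also $\|\chi(z)\|\le3$ and $0\le\chi(z)\le\beta^{2|z|}$.

**Def. 5.** A binary word $z$ is *steady* if $|\phi(z)|\le\alpha$ and $|\phi(p)|\le9\alpha$ for all prefixes $p$ of $z$.

Let $\mu_k$ be the prefix of length $k$ of the mechanical word of slope $\rho$. Every $\mu_k$ is steady.

**Lemma 6.** *(a) If $z\neq\epsilon$ is steady, $|u|\le3|z|$, $zu$ is straight, and $|\operatorname{ph}\Theta(zu)|\le\alpha$, then $zu$ is steady.*

*(b) If $u\ne c$ have longest common prefix $p$, then $(\chi(u)-\chi(c))^2=\Theta(p)^2\eta$, where $\eta\in\mathcal O$ and $\|\eta-e\|\le e/4$ for some $e\in\{1,4\}$. In particular, $\chi$ is injective.*

Proof: See Appendix.

The last tool is a standard property of Pisot numbers (cf. Meyer, 1972).

**Lemma 7.** *There are $R\ge1$ and a finite set $D\subset\mathcal O$ with the following properties.*

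*(a) Every real number is within $R$ of some $\eta\in\mathcal O$ with $\|\eta\|\le1$.*

*(b) If $\zeta\in\mathcal O$, $\|\zeta\|\le10$, and $k\ge1$, then $\zeta=a\beta^k+\sum_{i<k}a_i\beta^i$ with $a_i\in D$, $a\in\mathcal O$, and $\|a\|\le1$. If $|\zeta|\le\beta^k$, one can take $a=0$.*

*(c) Every expression $a\beta^k+\sum_{i<k}a_i\beta^i$ of this form has $\|\cdot\|\le12$, and $\left|\sum_{i<k}a_i\beta^i\right|\le4R\beta^k$.*

Proof: See Appendix.

## 4. Implementation in an Indexed Grammar

Put $C=9A$ and $b=\lfloor\beta^3\rfloor$. The two halves of the strip are handled separately. Fix a sign $\iota=\pm1$, and let $h=\Delta$ if $\iota=1$ and $h=1-\Delta$ if $\iota=-1$. In both cases

$$h(v+v')=h(v)+\iota\Delta(v').$$

Fix also a *leading digit* $a$ from the finite set

$$D^*=\{a\in\mathcal O:\|a\|\le1,\ 5R\le a\le15R\beta^{15A}\}.$$

The grammar will be a union over the choices of $\iota$ and $a$.

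**Def. 6.** A *block* of length $k$ is a word over a product alphabet with the following tracks. Put $X=b^k$.

1. One *control* track holds a word $c\in\{0,1\}^k$. Put $t=\Theta(c)$.
2. Three tracks are over $\{0,1,\text{blank}\}$. Deleting the blanks and concatenating the three words gives the *announcement* $u$, with $|u|\le3k$.
3. There are $C$ *digit* tracks over $D$. If track $i$ holds $a_1\cdots a_k$, its value is $\xi_i=\sum_pa_p\beta^{k-p}$. The block's *move* is $\zeta=\sum_{i=0}^{C-1}\beta^{ik}\xi_i$.
4. Each *record* track holds an integer of absolute value less than $X$, written in base $b$ with digits of absolute value less than $b$. These integers, taken $C$ at a time as digits in base $X$, give the coordinates of the block's *record*
$$(\hat v,\hat s,\hat N,\hat P,\hat\Theta)\in\mathbb Z^2\times\mathcal O\times\mathbb Z\times\mathbb Z\times\mathcal O .$$
5. *Scratch* tracks hold integers in the same way. Their number is fixed below.

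The *readings* of a block are the following integers:

- $X$ and the integers on the individual record tracks;
- the coordinates of $\beta^k$ and of the $\xi_i$;
- for each of the four binary words $z$ held by the tracks in items 1 and 2, the numbers $N(z)$ and $2^{|z|}$ and the coordinates of $\Theta(z)$ and $\chi(z)$.

Readings and scratch values are $\mathbb Z$-rational functions of the block. For large $k$ they have absolute value at most $X$, and $X\le t^3$. The record, the move, and $N(u),2^{|u|},\Theta(u),\chi(u)$ are polynomials in the readings.

Let $k_0$ be a large integer. It is chosen after all other constants.

**Def. 7.** A *program* is a sequence of blocks $B_1,\dots,B_{J+1}$, with $J\ge2$ and lengths $k_j\ge k_0$, such that:

(i) $c_{J+1}=c_1\cdots c_J$;

(ii) $k_1<2k_0$, the word $z_1=c_1u_1$ is steady, and the record of $B_1$ is $(\hat v_1,t_1^A,N(z_1),2^{|z_1|},\Theta(z_1))$ with $0<h(\hat v_1)<2/3$.

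We write a program as one word $w$ of length $k=k_{J+1}$ with two rows. The upper row is $B_1\cdots B_J$, with the ends of the blocks marked. The lower row is $B_{J+1}$. Programs form a regular language, since only finitely many first blocks satisfy (ii).

Two moves are modified: we set $\zeta_1=0$, and we add $a\beta^{Ck}$ to the move $\zeta_{J+1}$. Define scales

$$s_0=1,\qquad s_j=(t_1\cdots t_{j-1})^{2A}\,t_j^A\quad(1\le j\le J+1).$$

By (i), $s_{J+1}=t_{J+1}^{3A}$.

**Def. 8.** For $2\le j\le J+1$, *test $j$* is the conjunction of

$$\hat s_j=\hat s_{j-1}(t_{j-1}t_j)^A,\qquad\hat v_j=\hat v_{j-1}+\langle\hat s_j\zeta_j\rangle,\qquad0<h(\hat v_j)<\tfrac23,$$

$$\hat N_j=\hat N_{j-1}+\hat P_{j-1}N(u_j),\qquad\hat P_j=\hat P_{j-1}2^{|u_j|},\qquad\hat\Theta_j=\hat\Theta_{j-1}\Theta(u_j),$$

$$\mathrm{Str}(\hat N_j,\hat P_j),\qquad\operatorname{Re}\tau\hat\Theta_j\ge|\tau\hat\Theta_j|\cos\alpha .$$

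This is a checkable condition on the readings of $B_{j-1}$ and $B_j$. Only two such conditions occur, one for $j\le J$ and one for $j=J+1$. Take their polynomials from Lemma 3, and provide enough scratch tracks for the variables $y$. Let $g_j$ be the value of the appropriate polynomial at $X_j$, the readings of the two blocks, and the scratch values of $B_j$. Then $g_j=0$ implies test $j$, and in every program

$$0\le g_j=O\big(\max(X_{j-1},X_j)^4\big)=O\big((t_{j-1}t_j)^{12}\big).\tag{2}$$

The implied constants do not depend on $k_0$. Put $g_1=0$.

A block is also supposed to announce the next control word. To measure failures to do so, put

$$\delta_j=\chi(u_j)-\chi(c_{j+1})\quad(j<J),\qquad\delta_J=\delta_{J+1}=0.$$

**Def. 9.** The *output* of a program $w$ is

$$V(w)=\hat v_1+\sum_{j=1}^{J+1}\langle Z_j\rangle,\qquad Z_j=s_j\big(\zeta_j+200\,\iota g_j+\iota\delta_j^2\big).$$

For sufficiently large $k_0$, the output has three properties.

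**Proposition 1.** *Every program satisfies $0<h(V(w))<1$, whether or not it passes its tests.*

**Proposition 2.** *Every lattice point $v=(n,m)$ with $0<h(v)\le1/2$ and $n$ sufficiently large is the output of a program, for some $a\in D^*$.*

**Proposition 3.** *On long programs, both coordinates of $V$ are positive and agree with $\mathbb N$-rational functions.*

Proofs: See Appendix.

By Lemma 1 and Proposition 3, the outputs of long programs define an EDT0L language. By Proposition 1, it is contained in $L_q$. By Proposition 2, the union over $\iota$ and $a$ omits only finitely many strings of $L_q$, since there are only finitely many short programs. Adding these strings proves (1) ⇒ (2) for irrational $q$.

## 5. Parameter space maps

The language of $M(m_L,m_R)$ is constant along each curve $m_L=m_R^{-q}$. Together with Tabor's result, Theorem 1 classifies these curves.

| Exponent $q$ | Language | Example $(m_L,m_R)$ |
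|---|---|---|
| rational | context free | $(1/4,\ 2)$ |
| algebraic irrational | indexed, not context free | $(2^{-\sqrt[3]2},\ 2)$ |
| transcendental | no infinite indexed subset | $(1/3,\ 2)$ |

The curves of each kind are dense in the parameter space. Those of the middle kind, however, avoid every point with rational coordinates.

**Corollary 1.** *Let $m_L,m_R$ be algebraic. If $m_L^im_R^j=1$ for some positive integers $i,j$, the language of $M(m_L,m_R)$ is context free. Otherwise it has no infinite indexed subset.*

Proof: The Gelfond–Schneider theorem says that $x^y$ is transcendental when $x\ne0,1$ is algebraic and $y$ is an algebraic irrational (Baker, 1975). Since $m_L=m_R^{-q}$, the exponent $q$ is rational or transcendental. ∎

For instance, the automaton $M(1/2,17/8)$ in Tabor's Figure 5 lies close to a recognizer for $l^nr^n$. Yet every indexed grammar which generates only strings accepted by it generates finitely many.

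## 6. Conclusions

In the parameter space of the parenthesis matcher, the step from context free to indexed grammars is the step from rational to algebraic numbers. The degree of the number imposes no restriction, and neither does the position of its conjugates. The obstacles met by numeration systems disappear once a string may have many derivations, including derivations which record incorrect computations.

### 6.1. Avenues worth exploring

*Higher levels.* Context free and indexed languages are the first two levels of the hierarchy of higher-order pushdown languages. Which $q$ appear at the later levels? In particular, does $\log_23$ appear at any level?

*Ambiguity.* The grammar of Example 2.2 has one derivation per string if leading zeros are forbidden. The grammars of Section 4 are very ambiguous. Can $L_q$ have an unambiguous indexed grammar when $q$ has degree at least three?

*One letter.* Erasing the $l$'s shows that $\{r^{\lceil qn\rceil}:n\ge1\}$ is EDT0L for algebraic $q$. The proof of the converse uses both letter counts. It leaves open whether this unary language can be indexed for a transcendental $q>1$.

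## Appendix

**Proof of Lemma 2.** For a function $F$ on $\Sigma^*$, put $F_u(z)=F(uz)$. The real span $U$ of the functions $f_u$ is finite dimensional. Its integer-valued elements form a full lattice, which is preserved by each map $F\mapsto F_a$. Define

$$p(F)=\sup_{z\in\Sigma^*,\,a\in\Sigma}2^{|z|}\left|\frac{F(za)}{\Lambda(za)}-\frac{F(z)}{\Lambda(z)}\right|.$$

Then

$$p(F_a)\le\tfrac12\Lambda(a)p(F),\qquad F_a(\epsilon)\ge\Lambda(a)\big(F(\epsilon)-p(F)\big).$$

Since $p(f)$ is finite, $p$ is finite on $U$, and $|F(\epsilon)|+p(F)$ is a norm there. The two inequalities show that each letter maps the cone $\{p(F)\le F(\epsilon)/3\}$ into the cone $\{p(F)\le F(\epsilon)/4\}$. For all long $u$, the function $f_u$ lies in the smaller cone, because $p(f_u)\le2^{-|u|}\Lambda(u)p(f)$ and $f_u(\epsilon)=\Lambda(u)\psi(u)$.

In the rational hyperplane $F(\epsilon)=1$, the compact set $\{p\le1/4\}$ lies in the open convex set $\{p<1/3\}$. Hence some rational polytope lies between them. The cone over this polytope is invariant under every letter.

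By Gordan's lemma, the lattice points of this cone form a finitely generated monoid. Each letter sends each generator to a nonnegative integer combination of generators, and each generator has $F(\epsilon)\in\mathbb N$. So $f_u$ is $\mathbb N$-rational for every long $u$. Combining these functions over the finitely many $u$ of one large length proves the lemma. ∎

**Proof of Lemma 3.** Fix a circuit which computes $P(x,z)$ from $x$, $z$, and $1$ by addition, subtraction, and multiplication. In the situation of (b), we can choose $z$ so that every value in the circuit has absolute value less than $X^H$, where $H$ is fixed. Represent each value by $H$ new variables, its signed digits in base $X$.

The statements that an input $x_i$ or $1$ is represented correctly, that a gate is correct, and that the output is zero all have the form

$$\sum_{i<2H}Q_iX^i=0,$$

where each $Q_i$ has degree at most two in $x$ and the digits. Replace each such statement by the quadratic equations

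$$Q_i+d_i=Xd_{i+1}\quad(0\le i<2H),\qquad d_0=d_{2H}=0 .$$

These imply the statement. Conversely, if the statement holds, the carries $d_i=X^{-i}\sum_{j<i}Q_jX^j$ are integers and solve the equations. In the situation of (b) they are $O(X)$, since $Q_j=O(X^2)$.

Replace each carry by a sum of a fixed, sufficiently large number of new variables, so that each summand can be taken of absolute value less than $X$. Let $g$ be the sum of the squares of all the resulting quadratic polynomials. ∎

**Proof of Lemma 4.** (a) Let $0y1$ have length $k$, and put $\rho'=|0y1|_1/k$. Let $H$ be the multiset of the numbers $|p|_1-\rho'|p|$ over its prefixes of lengths $0,\dots,k-1$. A cyclic shift translates this multiset. Passing to $1y0$ adds $1$ to every entry except the zero contributed by the empty prefix.

Hence replacing one $0$ in $H$ by $-1$ gives a translate of $H$. Comparing sums shows that the translation is by $-1/k$. The Laurent polynomial $G(x)=\sum_{d\in H}x^{kd}$ therefore satisfies $G-1+x^{-k}=x^{-1}G$. Thus $G=1+x^{-1}+\dots+x^{-(k-1)}$ and $H\subset(-1,0]$. The full word contributes the value $0$.

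(b) Consider the prefix of length $k$ and slope $\rho$. Take consecutive Farey fractions $f'\le\rho<f''$ of order $k$. Their mediant $e/d$ is in lowest terms and has $k<d\le2k$. Moreover $\lfloor i\rho\rfloor=\lfloor ie/d\rfloor$ for $i\le k$.

The word of length $d$ with prefix counts $\lfloor ie/d\rfloor$ has the form $0y1$. Shift it cyclically by $j$ places, where $je\equiv-1\pmod d$. The prefix counts become $\lceil ie/d\rceil$, so the shifted word is $1y0$.

(c) Let $\mathrm{Str}(N,P)$ say that $P\ge2$ and that there are integers $0\le U<Q$ and $0\le U'<Q'$ such that, with $Y=U+QU'$,

$$P\mid QQ',\qquad QQ'\mid P^2,\qquad Y\equiv N\pmod P,\qquad2\mid Y,\qquad2Y\ge QQ',$$

$$2(U'+Q'U)=2Y+2-QQ'.$$

All witnesses are polynomially bounded. When $P=2^{|z|}$, both $Q$ and $Q'$ are powers of two. The first line then says that $Y$ codes a word $0y1$ which extends $z$ and has length at most $2|z|$. The second says that exchanging its two pieces, coded by $U$ and $U'$, gives $1y0$. ∎

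**Proof of Lemma 5.** Use the sum in (1). The term for $\tau$ has argument at most $1/10+1/10+\arcsin(1/4)<1/2$ in absolute value. Its modulus is at least a fixed positive multiple of $e\|s\|$. The term for $\bar\tau$, if distinct, is its conjugate. Every other term is $O(e|\sigma s|)$, and $|\sigma s|/\|s\|\to0$ as $s\to\infty$. ∎

**Proof of Lemma 6.** (a) Take $\rho'$ for $zu$ from Lemma 4(a). Applying that lemma to the prefix $z$, and using $|\phi(z)|\le\alpha$, gives $\alpha|\rho-\rho'|\,|z|\le2\alpha$. Every prefix $p$ of $zu$ has $|p|\le4|z|$, so

$$|\phi(p)|\le\alpha+\alpha|\rho-\rho'|\,|p|\le9\alpha<\pi .$$

Hence $\phi(zu)=\operatorname{ph}\Theta(zu)$, which has absolute value at most $\alpha$.

(b) Write $u=pu'$ and $c=pc'$. The words $u',c'$ begin with different letters, or exactly one is empty. So $\chi(u')-\chi(c')=d+\eta'$ with $d\in\{\pm1,\pm2\}$ and $\|\eta'\|\le6/60$. Take $\eta=(d+\eta')^2$. Then $\|\eta-d^2\|\le|d|/5+1/100\le d^2/4$. ∎

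**Proof of Lemma 7.** Since $\mathcal O$ is a full lattice in Minkowski space, there is an $R_0\ge1$ such that every real $x$ is within $R_0$ of some $\eta\in\mathcal O$ with $\|\eta\|\le R_0$. Fix a scale $s$ with $\|s\|\le1/R_0$. Apply this to $x/s$ and multiply by $s$. This proves (a) with $R=sR_0$.

Let $D=\{d\in\mathcal O:|d|\le2R\beta,\ \|d\|\le11\}$. Given $\zeta$ with $\|\zeta\|\le10$, use (a) to choose $\zeta'$ with

$$\|\zeta'\|\le1,\qquad|\zeta'|\le|\zeta|/\beta,\qquad|\zeta/\beta-\zeta'|\le2R,$$

taking $\zeta'=0$ when $|\zeta|/\beta\le2R$. Then $\zeta-\beta\zeta'\in D$. Repeating this step $k$ times proves (b). Summing geometric series proves (c). ∎

**Proof of Proposition 1.** All implied constants in this proof are independent of $k_0$. We have $\|\zeta_j\|\le12$ and $\|\delta_j^2\|\le36$. From (2) and $\kappa A\ge15$,

$$\|Z_j\|=O\big(\|s_{j-1}\|\,t_j^{-3}\big).$$

These bounds decrease geometrically in $j$. So for $0\le j\le J$,

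$$\sum_{i>j}\|Z_i\|=O\big(\|s_j\|\,t_{j+1}^{-3}\big).\tag{3}$$

If every $g_j$ and $\delta_j$ vanishes, the tests give $\hat s_j=s_j$ and $V(w)=\hat v_{J+1}$, and the last test gives the result. Otherwise, let $j$ be the first index at which $g_j$ or $\delta_j$ is nonzero. Put $j'=\min(j,J)$ and $z_i=c_1u_1\cdots u_i$.

By Lemma 6(b), $u_i=c_{i+1}$ for $i<j'$. Hence for $2\le i\le j'$ we have $z_{i-1}=c_1\cdots c_i$ and $|u_i|\le3|z_{i-1}|$. Induction from Def. 7(ii), using Lemmas 4(c) and 6(a), now gives the following. If $i\le j'$ and $g_1=\dots=g_i=0$, then $z_i$ is steady, $0<h(\hat v_i)<2/3$, and the record of $B_i$ is

$$\Big(\hat v_1+\sum_{d\le i}\langle s_d\zeta_d\rangle,\ s_i,\ N(z_i),\ 2^{|z_i|},\ \Theta(z_i)\Big).$$

In particular, $c_1\cdots c_{j'}$ is a prefix of a steady word, namely $z_1$ if $j'=1$ and $z_{j'-1}$ otherwise. The scale $s_j$ is a product of at most $3A$ factors $\Theta(p)$, with each $p$ a prefix of $c_1\cdots c_{j'}$. Therefore

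$$|\operatorname{ph}s_j|\le27A\alpha<1/10 .$$

*Case 1: $g_j\ge1$.* Here $j\ge2$, and

$$h(V(w))=h(\hat v_{j-1})+\Delta\langle\iota Z_j\rangle+\iota\sum_{i>j}\Delta\langle Z_i\rangle .$$

We have $\iota Z_j=s_j\eta$ with $\|\eta-200g_j\|\le48$. By Lemma 5, the middle term is at least $\gamma\|s_j\|$.

*Case 2: $g_j=0$ and $\delta_j\ne0$.* Here $j<J$, and

$$h(V(w))=h(\hat v_j)+\Delta\langle s_j\delta_j^2\rangle+\iota\sum_{i>j}\Delta\langle Z_i\rangle .$$

Let $p$ be the longest common prefix of $u_j$ and $c_{j+1}$. Both $c_1\cdots c_j$ and $c_1\cdots c_jp$ are prefixes of the steady word $z_j$, so $|\phi(p)|\le18\alpha$. The scale $s_j\Theta(p)^2$ thus has phase at most $(27A+36)\alpha\le1/10$ in absolute value. By Lemmas 5 and 6(b), the middle term is at least

$$\gamma\|s_j\|\,\Theta(p)^{-2\kappa}\ge\gamma\|s_j\|\,t_{j+1}^{-2}.$$

In both cases the last term is either absent or, by (1) and (3), is $O(\|s_j\|t_{j+1}^{-3})$. Since $t_{j+1}\ge\beta^{k_0}$, the middle term dominates it when $k_0$ is large. The first term is positive, so $h(V(w))>0$.

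Finally, the first term is less than $2/3$, and the other two are $O(t_1^{-3})$. Hence $h(V(w))<1$ when $k_0$ is large. ∎

**Proof of Proposition 2.** Put $\Lambda_k=\Theta(\mu_k)^{3A}\beta^{Ck}$, so that $\Lambda_{k+1}/\Lambda_k\le\beta^{15A}$. Choose the largest $k$ with $10R\omega\Lambda_k\le n$. Then

$$10R\le n/(\omega\Lambda_k)\le10R\beta^{15A}.\tag{4}$$

*Control words.* For large $n$, there is a $J\ge2$ such that the numbers $K_j=\lfloor k/2^{J-j}\rfloor$ satisfy $k_0\le K_1<2k_0$. Cut $\mu_k$ at these positions into $c_1,\dots,c_J$, and put $c_{J+1}=\mu_k$. For $1\le j\le J$ we have $k_{j+1}\in\{K_j,K_j+1\}$. It follows that

$$K_j\le2k_j,\qquad k_j\le k_{j+1}\le3k_j .$$

Set $u_j=c_{j+1}$ for $j<J$, and $u_J=u_{J+1}=\epsilon$. Every $\delta_j$ is then zero. Every word $z_j=c_1u_1\cdots u_j$ is a prefix of $\mu_k$, so it is steady and straight. Also $|\operatorname{ph}s_j|\le3A\alpha$.

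*Lattice points.* For $1\le j\le J$, use Lemma 7(a) to choose $\eta_j\in\mathcal O$ with

$$\|\eta_j-4\iota\|\le1,\qquad\left|\eta_j+\frac n{\omega s_{j+1}}\right|\le R .$$

Put $\hat v_j=v+\langle s_{j+1}\eta_j\rangle$ and $\hat v_{J+1}=v$. Lemma 5, applied to $\iota\eta_j$ with $e=4$, and (1) give

$$h(v)<h(\hat v_j)\le h(v)+O(\|s_{j+1}\|)<2/3 .$$

By (1) and the choice of $\eta_j$, we also have $\hat v_j=O(s_{j+1})$.

*Moves.* Put

$$\zeta_j=(s_{j+1}/s_j)\eta_j-\eta_{j-1}\quad(2\le j\le J),\qquad\zeta_{J+1}=-\eta_J .$$

Then $\hat v_j=\hat v_{j-1}+\langle s_j\zeta_j\rangle$ and $\|\zeta_j\|\le10$. For $j\le J$ the terms in $n$ cancel, and

$$|\zeta_j|\le2R(t_jt_{j+1})^A\le2R\beta^{8Ak_j}\le\beta^{Ck_j}.$$

By Lemma 7(b), $\zeta_j$ fits on the digit tracks of $B_j$. The same lemma gives $\zeta_{J+1}=a\beta^{Ck}+\sum_{i<Ck}a_i\beta^i$ with $\|a\|\le1$. By Lemma 7(c), $a$ is within $5R$ of $n/(\omega\Lambda_k)$. So $a\in D^*$, by (4).

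*Records and scratch.* Give $B_j$ the record $(\hat v_j,s_j,N(z_j),2^{|z_j|},\Theta(z_j))$. For $j\le J$ we have $|z_j|\le5k_j$ and

$$s_{j+1}\le\beta^{4AK_j+2Ak_{j+1}}\le\beta^{14Ak_j}.$$

For $j=J+1$ we have $v=O(\Lambda_k)=O(\beta^{15Ak})$. Thus all record coordinates are $O(\beta^{15Ak_j})$, with a constant independent of $k_0$. They fit on the record tracks, because $X_j^C\ge\beta^{18Ak_j}$.

These blocks form a program which passes every test. Since $X_j\ge X_{j-1}$, Lemma 3(b) supplies scratch values which make every $g_j$ zero. The output is $\hat v_{J+1}=v$. ∎

**Proof of Proposition 3.** We first show that $V$ is $\mathbb Z$-rational on programs. Consider the terms $s_j(\zeta_j+200\iota g_j)$ for $2\le j\le J$, and the terms $s_j\delta_j^2$ for $j<J$. Each is a fixed polynomial in the readings and scratch values of two consecutive upper blocks, multiplied by $\Theta(c)^{2A}$, where $c$ is the control word preceding those blocks.

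For each monomial, the sum over $j$ is a Cauchy product of four rational functions. They read the preceding blocks, the first of the two blocks, the second, and the remaining blocks. The term $Z_{J+1}$ is a polynomial in rational functions of the lower row and of the last upper block. The term $\hat v_1$ depends only on the first block. The closure properties of Section 3.1 give the claim.

Now let $w$ be any word of length $k$ over the program alphabet. Let $c$ be its lower control track, and let $a_1\cdots a_k$ be the digit track numbered $C-1$ in its lower row. Define

$$\Lambda(w)=\Theta(c)^{3A}\beta^{Ck},\qquad Z^*(w)=\Lambda(w)\Big(a+\sum_{p=1}^ka_p\beta^{-p}\Big).$$

The function $\Lambda$ is multiplicative. The function $Z^*$ is $\mathcal O$-rational, with $\|Z^*\|$ bounded. Extend $V$ by setting $V=\langle Z^*\rangle$ on words which are not programs. The extension is still $\mathbb Z$-rational.

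On a program, $Z^*$ is the part of $s_{J+1}\zeta_{J+1}$ due to the leading digit and the highest track. Each remaining part of $\sum_jZ_j$ has absolute value $O(\Lambda(w)\beta^{-k})$:

- For the other tracks of $\zeta_{J+1}$, this is Lemma 7(c).
- For $s_j\zeta_j$ with $j\le J$, use $s_j\le\Theta(c)^{2A}$ and $|\zeta_j|\le4R\beta^{Ck}$.
- For $s_jg_j$ and $s_j\delta_j^2$, use $s_j\le\Theta(c)^{3A}$ and $g_j,\delta_j^2=O(\beta^{12k})$.

There are $O(k)$ such parts, and both $\hat v_1$ and $\sum_j\|Z_j\|$ are bounded. By (1), on all words,

$$\frac{V(w)}{\Lambda(w)}=\omega\Big(a+\sum_{p=1}^ka_p\beta^{-p}\Big)(1,q)+O(2^{-k}).$$

The expression in large parentheses is at least $5R-4R>0$. It changes by $O(\beta^{-k})$ when a letter is appended. So both coordinates are positive on long words, and Lemma 2 applies to each. ∎

**Proof of Theorem 1.** *(1) ⇒ (2).* The irrational case was deduced from Propositions 1–3 in Section 4. If $q=e/d$ is rational, then $L_q$ is a finite union of languages $\{l^{n_0+dt}r^{m_0+et}:t\ge0\}$, and Lemma 1 applies.

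*(2) ⇒ (3) ⇒ (4).* EDT0L languages are indexed, and $L_q$ is infinite.

*(4) ⇒ (1).* By Smith's theorem, $L_q$ has an infinite subset $\{g(f^t(x)):t\ge0\}$. Let $n_t$ and $m_t$ count the $l$'s and $r$'s in its $t$th word. They are integer combinations of the entries of the $t$th power of an integer matrix. For large $t$ they are therefore linear combinations, with algebraic coefficients, of finitely many sequences $t^i\lambda^t$.

A complex linear combination of such sequences is bounded only if every unbounded $t^i\lambda^t$ has coefficient zero. To see this, apply a polynomial in the shift operator which removes all the other values of $\lambda$. This preserves boundedness and the degree of the polynomial multiplying $\lambda^t$.

Since the subset is infinite, $n_t$ is unbounded. So some unbounded $t^i\lambda^t$ has a coefficient $\nu\ne0$ in $n_t$. Let $\nu'$ be its coefficient in $m_t$. The sequence $m_t-qn_t$ is bounded, so $\nu'=q\nu$. Hence $q=\nu'/\nu$ is algebraic. ∎
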